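# A Newton Method for Constrained Lasso on Gaussian Designs with a Rate Independent of the Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Semismooth Newton methods solve the constrained Lasso in few steps, but their standard rates are asymptotic and rest on error bounds and nondegeneracy. We prove a global rate that depends neither on the constraints nor on the regularizer. The design is an $m\times n$ Gaussian matrix with $n$ proportional to $m$, independent of the response and the regularizer. The regularizer is any closed proper convex function with a unique minimizer, such as the $\ell_1$ norm restricted to an arbitrary subspace, and its weight is any positive number. For small $\varepsilon\ge m^{-c}$, with high probability, a sampled semismooth Newton method reaches relative KKT residual $O(\varepsilon)$ in at most $\lceil 13\ln(1/\varepsilon)\rceil$ steps. Each step uses one linear system, five proximal evaluations and two proximal Jacobians. Two scalar parameters are calibrated beforehand, without access to the design.

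## 1 Introduction

Prior knowledge about regression coefficients often takes the form of linear equations. This leads to the constrained Lasso (James et al., 2013; Gaines et al., 2018),

$$\min_x\ \tfrac12\|Ax-b\|^2+\lambda\|x\|_1\quad\text{s.t.}\quad Bx=d, \tag{1}$$

where $A\in\mathbb R^{m\times n}$. Sum-to-zero regression has this form with $d=0$. So does the generalized Lasso with an injective penalty matrix, after a change of variables.

Deng and So (2019) solve (1) by a semismooth Newton augmented Lagrangian method. Their runs take between 48 and 661 Newton steps, while first-order methods often fail to converge in 10,000 iterations. This happens even when the solution has about $m$ nonzeros, so that the active part of the design is nearly square. Their theory does not bound these counts. The outer rate involves an unquantified subregularity modulus, and the inner rate is local and requires constraint nondegeneracy.

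Similar behavior has been reported for many other regularizers, each with its own analysis. This raises the question of whether the structure of the regularizer matters at all when the design is generic.

**Our contributions.** We show that, for a suitable Newton method and a Gaussian design, it does not.

(a) We prove that $\lceil13\ln(1/\varepsilon)\rceil$ Newton steps give relative KKT residual $O(\varepsilon)$ with high probability. This holds for every closed proper convex regularizer with a unique minimizer and every $\lambda>0$. The regularizer need not be separable or polyhedral, and its proximal mapping need not be semismooth. We use no error bound, sparsity or nondegeneracy assumption.

(b) We identify the reason. If the proximal Jacobian is averaged over a Gaussian neighborhood, the Newton system becomes ill conditioned only to the extent that the proximal mapping becomes linear. A Gaussian Poincaré inequality shows that the second effect beats the first by a factor of two. Two sampled Jacobians retain a constant part of this gain.

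The theorem has four restrictions. The dimensions are proportional, and $A$ is independent of the response and the regularizer (Corollary 2 also allows Gaussian signals). The accuracy satisfies $\varepsilon\ge m^{-c}$. We count proximal evaluations and do not bound their cost. Finally, two scalars that do not depend on $A$ are taken as precomputed.

## 2 Related work

The closest algorithms are the semismooth Newton augmented Lagrangian methods of Li et al. (2018) for the Lasso, Deng and So (2019) for (1), and Li et al. (2020) for linear programming. Ding et al. (2026) obtain local superlinear convergence for degenerate polyhedral projection. These rates depend on constants or neighborhoods determined by the instance.

For random data, gradient methods converge linearly up to statistical precision under restricted strong convexity (Agarwal et al., 2012). This does not cover nearly square active designs. For random linear programs, Ye (1994) proves an $O(\sqrt n\log n)$ iteration bound for an interior-point method, and Xiong (2025) proves polynomial bounds for a first-order method. Those two results identify an exact solution, which ours does not. To our knowledge, no earlier bound is logarithmic in the accuracy and uniform over convex regularizers.

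Several ingredients come from elsewhere. Our calibration equations are a regularized form of the state evolution equations of approximate message passing (Bayati and Montanari, 2012; Berthier et al., 2020). Building a solution from orthogonal increments along a martingale is the idea of Subag (2021) and Montanari (2019), who use many small increments. We take a macroscopic increment with each linear solve. Averaged linearizations appear in expectation propagation (Minka, 2001), and sampling derivatives at nearby points is the basis of gradient sampling (Burke et al., 2005). Our proof uses the Gaussian conditioning technique of Bolthausen (2014) and a Kac–Rice type determinant weight.

## 3 Problem formulation and calibration

### 3.1 Optimality conditions

Let $p:\mathbb R^n\to(-\infty,+\infty]$ be closed, proper and convex. We study

$$\min_x\ p(x)+\frac1{2\lambda}\|Ax-b\|^2, \tag{P}$$

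where $\lambda=0$ stands for the constraint $Ax=b$. Problem (1) corresponds to $p(x)=\|x\|_1+\mathbb I_{\{Bx=d\}}$. The KKT system is

$$A^Ty\in\partial p(x),\qquad Ax+\lambda y=b.$$

**Definition 1.** A pair $(x,y)$ is an *$\varepsilon$-solution* if

$$\operatorname{dist}(A^Ty,\partial p(x))\le\varepsilon\|y\|,\qquad \|Ax+\lambda y-b\|\le\varepsilon(\|x\|+\|b\|).$$

Such an $x$ lies in $\operatorname{dom}p$, so in (1) it satisfies $Bx=d$ exactly. It also solves a nearby problem exactly. Let $q\in\partial p(x)$ attain the distance, and put $A'=A+y(q-A^Ty)^T/\|y\|^2$ (or $A'=A$ if $y=0$) and $b'=A'x+\lambda y$. Then $(x,y)$ solves the KKT system for $(A',b')$, and

$$\|A'-A\|\le\varepsilon,\qquad\|b'-b\|\le2\varepsilon(\|x\|+\|b\|). \tag{2}$$

**Assumption 1.** The entries of $A$ are independent $N(0,1/m)$, and $m/\rho\le n\le\rho m$ for a fixed $\rho\ge1$. The function $p$, the weight $\lambda$ and the vector $b\ne0$ do not depend on $A$.

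We use the normalized inner products $\langle a,a'\rangle=a^Ta'/m$ for vectors and $\langle D,D'\rangle=\operatorname{tr}(D^TD')/m$ for matrices. Both induced norms are written $|\cdot|$. The Euclidean and operator norms are written $\|\cdot\|$. The letter $g$ denotes a standard Gaussian vector.

### 3.2 Choice of the penalty parameter

We first absorb $b$ into the design. Draw $a_0\sim N(0,I_m/m)$, and let $O$ be an orthogonal matrix, depending only on $a_0$ and $b$, with $Ob=\|b\|a_0/\|a_0\|$. Put

$$\tilde A=[a_0,\ OA],\qquad \tilde p(x_0,x)=p(x)+\mathbb I_{\{x_0=-\|b\|\}}.$$

Then $\tilde A$ has independent $N(0,1/m)$ entries, and on $\operatorname{dom}\tilde p$,

$$\tilde A(x_0,x)=O(Ax-\|a_0\|b). \tag{3}$$

Given an accuracy $\varepsilon\in(0,1)$, a penalty parameter $\sigma>0$ and a scale $\tau>0$, define

$$\eta(z)=\frac{1-\varepsilon}{\tau}\operatorname{Prox}_{\sigma\tilde p}(\tau z),\qquad \kappa=1-\varepsilon-\frac\lambda\sigma .$$

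The map $\eta$ is the Lipschitz gradient of a convex function. Almost everywhere its Jacobian exists, is symmetric, and satisfies $0\preceq\nabla\eta\preceq(1-\varepsilon)I$. Up to rescaling and terms of order $\varepsilon$, the KKT system becomes

$$x=\eta(z),\qquad z=x+\tilde A^Tw,\qquad(1-\kappa)w+\tilde Ax=0. \tag{4}$$

**Definition 2.** The pair $(\sigma,\tau)$ is *calibrated* if

$$\big|\,\mathbb E|\eta(g)|^2-1\big|\le m^{-1/4},\qquad \big|\,\mathbb E\langle\nabla\eta(g),I\rangle-\kappa\big|\le m^{-1/4}. \tag{5}$$

These conditions involve only $p,\lambda,\|b\|,m$ and $\varepsilon$. Theorem 1 shows that they can be met.

## 4 A sampled semismooth Newton method

Algorithm 1 keeps the two linear equations in (4) nearly satisfied and linearizes the first equation. It maintains a variance $t$, which sets the size of the neighborhood used for the linearization.

> **Algorithm 1.** Set $x=z=0\in\mathbb R^{n+1}$, $w=0\in\mathbb R^m$, $t=1$, $\mathcal V=\{0\}$ and $\mathcal U=\{0\}$. While $t\ge\varepsilon^2$, do the following.
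>
> 1. *(Linear model)* Let $P,Q$ be the orthogonal projectors onto $\mathcal V^\perp,\mathcal U^\perp$. Draw independent standard Gaussian vectors $g_0,g_1,g_2$, and put
> $$r=P\Big(\tfrac14\sum_{i=1,2}\sum_\pm\eta(z\pm\sqrt t\,g_i)-x\Big),\qquad D=\tfrac12\sum_{i=1,2}P\,\nabla\eta(z+\sqrt t\,g_i)\,P,\qquad\kappa_D=\langle D,I\rangle.$$
> 2. *(Step size)* Put $e=\eta(z+\sqrt t\,g_0)-x$, $\ \hat a=\langle e,r\rangle$ and $\hat\gamma=1-\langle e,Dg_0\rangle/\sqrt t$. Stop with failure unless $\hat a>0$, $\hat\gamma>0$ and $\kappa_D\le1-\varepsilon/2$. Put
> $$\bar\delta=\frac{|r|^2}{1-|D|^2},\qquad\alpha=\min\Big\{\frac{\hat a}{\hat\gamma\bar\delta},\ \sqrt{t/\bar\delta}\Big\},\qquad\delta=\alpha^2\bar\delta.$$
> 3. *(Newton system)* With $\hat A=Q\tilde AP$, solve
> $$v=\alpha r+Dh,\qquad h=v+\hat A^Tu,\qquad(1-\kappa_D)u+\hat Av=0. \tag{6}$$
> 4. *(Update)* Add $(v,h,u)$ to $(x,z,w)$ and subtract $\delta$ from $t$. Enlarge $\mathcal V$ by $v$ and $h$, and enlarge $\mathcal U$ by $u$.
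>
> Return $\hat y=(\tau/\sigma)O^Tw$ and the last $n$ coordinates $\hat x$ of $\operatorname{Prox}_{\sigma\tilde p}(\tau z)$.

Without sampling and projections, and with $\alpha=1$ and $\kappa_D$ replaced by $\kappa$, system (6) is the ordinary semismooth Newton system for (4). The projections remove at most $2k$ directions after $k$ steps. They stop later solves from amplifying the errors of earlier ones.

### 4.1 Implementation

With $S=D(I-D)^{-1}$, system (6) reduces to the positive definite system

$$\big((1-\kappa_D)I+\hat AS\hat A^T\big)u=-\alpha\hat A(I-D)^{-1}r.$$

For (1), a proximal evaluation is a constrained Lasso with identity design. With a sum-to-zero constraint it is soft thresholding after a scalar shift. At almost every point, its Jacobian is the orthogonal projector onto the vectors in $\ker B$ that vanish outside the current support. Thus, apart from the low-rank projections, the Newton matrix involves only the columns in two sampled supports. This is the second-order sparsity exploited by Deng and So (2019).

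## 5 Convergence analysis

The proofs of the two theorems are in Appendix A.

**Theorem 1.** *If $\lambda>0$, $b\neq0$ and $p$ has a unique minimizer, then a calibrated pair exists for every $\varepsilon\in(0,1)$.*

**Theorem 2.** *There are an absolute constant $c>0$ and a constant $C$ depending only on $\rho$ with the following property. Let Assumption 1 hold, let $\lambda\ge0$ and $m^{-c}\le\varepsilon\le1/C$, and let $(\sigma,\tau)$ be calibrated. Then, with probability at least $1-m^{-1/3}$, Algorithm 1 stops after at most*

$$\lceil13\ln(1/\varepsilon)\rceil$$

*steps and returns a $C\varepsilon$-solution of (P).*

The probability is over $A$ and the random choices of the algorithm. Combining the theorems with (2) gives the following.

**Corollary 1.** *Let Assumption 1 hold and let $m^{-c}\le\varepsilon\le1/C$. Consider (1) with any $\lambda>0$ and any $(B,d)$ for which $\min\{\|x\|_1:Bx=d\}$ has a unique solution. This includes every $B$ when $d=0$. With probability at least $1-m^{-1/3}$, the calibrated algorithm takes at most $\lceil13\ln(1/\varepsilon)\rceil$ steps. Its output solves (1) exactly for data $(A',b',B,d)$ with $\|A'-A\|\le C\varepsilon$ and $\|b'-b\|\le2C\varepsilon(\|\hat x\|+\|b\|)$.*

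**Remark 1.** The same conclusion holds when $p$ is any norm. This covers group, sorted $\ell_1$ and nuclear norms, and the generalized Lasso with any injective penalty matrix. It also holds when $p$ is a linear function restricted to a closed convex cone and positive on its nonzero elements. This covers penalized linear and semidefinite programs, uniformly in $\lambda$. Any closed proper convex $p$ qualifies after adding a ridge term, and the step count does not depend on how small that term is.

The response may also contain a signal drawn from a known Gaussian law, for instance one supported on $\{Bx=d\}$.

**Corollary 2.** *Let $A$ and $\varepsilon$ be as in Theorem 2, and let $p$ and $\lambda$ be fixed and as in Theorem 1. Let $b=Ax^\circ+\xi$, where $x^\circ\sim N(\mu,\Sigma)$, $\xi\sim N(0,\varsigma^2I)$ and $A$ are independent, and $\mu,\Sigma,\varsigma>0$ are known. Draw $x'$ from the law of $x^\circ$ given $(A,b)$, which takes one linear solve. Then Theorems 1 and 2 apply to (P) written in the variable $x-x'$.*

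*Proof.* The triple $(A,x',b-Ax')$ has the law of $(A,x^\circ,\xi)$. Hence the regularizer $p(x'+\cdot)$ and the almost surely nonzero response $b-Ax'$ are independent of $A$. Condition on them. ∎

**Remark 2.** Here is an outline of the argument. Let $J$ be the Jacobian of $\eta$ averaged over $N(z,tI)$, and put $\gamma=1-|J|^2$. The algorithm maintains $\mathbb E|\eta(z+\sqrt t\,g)-x|^2\simeq t$. This energy splits into a constant part $a$, a linear part $t(1-\gamma)$ and a nonlinear part. The nonlinear part is at most $t\gamma/2$, so $a$ is at least about $t\gamma/2$. A Newton step with the matrix $J$ would lower $t$ by about $a/\gamma$, which is at least about $t/2$. The quantity $\gamma$ carries the conditioning of the problem, and it cancels.

## 6 Conclusion

For a Gaussian design in proportional dimensions, independent of the other data, a calibrated Newton method converges at one linear rate for all convex regularizers with a unique minimizer, down to accuracy $m^{-c}$. The constraints affect the cost of a proximal evaluation but not the bound on the number of steps. We have not treated exact termination or responses generated by an unknown deterministic signal. The result concerns Algorithm 1, and it does not bound the line search method of Deng and So.

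## A Proofs

We drop the tildes, so $A,p,n$ now denote the extended objects of Section 3.2. Implied constants depend only on $\rho$. Steps are numbered from $0$, and we consider only $k\le\lceil13\ln(1/\varepsilon)\rceil$.

Put $\ell=\varepsilon^{-1}\ln m$. For scalars or vectors, we write $X\approx Y$ if

$$|X-Y|\le\ell^{O(1)}m^{-1/4}$$

outside an event of conditional probability $O(m^{-1/2})$, given the past. The exponent is absolute, and in particular does not depend on $k$. By Chebyshev's inequality, an $L^2$ bound $\ell^{O(1)}m^{-1/2}$ suffices. We choose $c$ so small that each of the finitely many powers of $\ell$ below is $o(m^{1/20})$. Taking $C$ large then forces $m$ to be large.

### A.1 Gaussian estimates

**Lemma 1.** *Let $f,f':\mathbb R^N\to\mathbb R^n$ be $L$-Lipschitz for the Euclidean norms, and evaluate them at $g$.*

*(a) If $\mathbb E|f|^2,\mathbb E|f'|^2\le L^2$, then $\operatorname{Var}\langle f,f'\rangle\le4L^4/m$.*

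*(b) If $\Pi$ is an orthogonal projector of rank $j$, then $\mathbb E|\Pi(f-\mathbb Ef)|^2\le jL^2/m$.*

*(c) If $N=n$, then $\operatorname{Var}(\operatorname{tr}\nabla f)\le12L^2n$.*

*(d) $\mathbb E|f-\mathbb Ef-(\mathbb E\nabla f)g|^2\le\frac12\big(\mathbb E|\nabla f|^2-|\mathbb E\nabla f|^2\big)$.*

*Proof.* Parts (a) and (b) follow from the Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$.

For (c), we may assume $\mathbb Ef=0$, so that $\mathbb E\|f\|^2\le L^2n$. The second-order Stein identity (Bellec and Zhang, 2021) gives

$$\mathbb E(g^Tf-\operatorname{tr}\nabla f)^2=\mathbb E\|f\|^2+\mathbb E\operatorname{tr}\big((\nabla f)^2\big)\le2L^2n.$$

The Poincaré inequality gives $\operatorname{Var}(g^Tf)\le4L^2n$, and $(\sqrt2+2)^2<12$.

For (d), let $f=\sum_jf_j$ be the Hermite expansion by degree. Then $f_1=(\mathbb E\nabla f)g$ and $\mathbb E|\nabla f|^2=\sum_jj\,\mathbb E|f_j|^2$. The left side of (d) is $\sum_{j\ge2}\mathbb E|f_j|^2$. ∎

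### A.2 Proofs for the Newton system

Consider a step that does not fail, and put $\mu=1-\kappa_D\ge\varepsilon/2$. Any solution of (6) has $v,h\in\mathcal V^\perp$ and $u\in\mathcal U^\perp$. We regard $\hat A$ as a map $\mathcal V^\perp\to\mathcal U^\perp$. After eliminating $v$, the matrix of (6) is $K(\hat A)$, where

$$K(G)=\begin{bmatrix}I-D&-G^T\\ GD&\mu I\end{bmatrix}.$$

We need two facts about it. The first is

$$\|K(G)^{-1}\|=O\big((1+\|G\|)/\varepsilon\big). \tag{7}$$

Indeed, if $K(G)(h,u)=(\zeta_1,\zeta_2)$, then

$$h^TD(I-D)h+\mu\|u\|^2=(Dh)^T\zeta_1+u^T\zeta_2.$$

Since $D(I-D)\succeq\varepsilon D^2$, this gives $\|(Dh,u)\|\le2\|\zeta\|/\varepsilon$. Also $h=Dh+G^Tu+\zeta_1$, and (7) follows.

The second is that, for the unnormalized Frobenius norm,

$$G\mapsto\ln\det K(G)\quad\text{is }\sqrt{2m}/\varepsilon\text{-Lipschitz}. \tag{8}$$

Indeed, $\det K(G)=\det(I-D)\det(\mu I+GSG^T)$ with $S=D(I-D)^{-1}\preceq I/\varepsilon$. The gradient of the logarithm is $2(\mu I+GSG^T)^{-1}GS$. It has rank at most $m$ and operator norm at most $(\mu\varepsilon)^{-1/2}$.

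Let $\mathcal F_k$ be generated by the samples of steps $j<k$ and by the vectors $h_j,u_j,\hat A_jh_j$ for $j<k$. By (6), it also determines $v_j$, $\hat A_jv_j$ and $\hat A_j^Tu_j$. Hence it determines the state of the algorithm and each difference $\hat A_j-\hat A_k$ with $j<k$.

**Lemma 2.** *Given $\mathcal F_k$, the matrix $\hat A_k$ can be coupled with a matrix $G:\mathcal V_k^\perp\to\mathcal U_k^\perp$ with independent $N(0,1/m)$ entries so that*

$$\mathbb E\|\hat A_k-G\|_F^2\le\frac{2k^2}{\varepsilon^2m}.$$

*Proof.* We show by induction that the conditional density of $\hat A_k$ with respect to the Gaussian law is proportional to $W_k=\prod_{j<k}\det K_j(\hat A_j)$. This is clear for $k=0$.

Condition on $\mathcal F_k$ and on the samples of step $k$. Temporarily add independent Gaussian noise of variance $\varsigma^2$, with density $\varphi_\varsigma$, to the last two equations of (6). For fixed $\hat A$, the map from $(h,u)$ to the noise is affine with determinant $\det K(\hat A)$. So the density of $(\hat A,h,u)$, with respect to Gaussian measure times Lebesgue measure, is proportional to

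$$W_k(\hat A)\,\det K(\hat A)\ \varphi_\varsigma\big(h-v-\hat A^Tu,\ \mu u+\hat Av\big).$$

The last factor depends on $\hat A$ only through $\hat Av$ and $\hat A^Tu$. Given $(h,u,\hat Av,\hat A^Tu)$, the block of $\hat A$ from $v^\perp$ to $u^\perp$ therefore has the Gaussian law weighted by $W_k\det K$. Equivalently, the law of $(\hat A,h,u)$ is invariant under the kernel that redraws this block from that weighted law.

This kernel does not depend on $\varsigma$. It is weakly continuous where $u\neq0$ and $v\ne0$, because the weight is a positive polynomial. As $\varsigma\to0$, the noisy solution converges to the solution of (6).

For that solution, $v=0$ would force $u=h=0$ and then $r=0$, which is excluded by $\hat a>0$. Also, $u=0$ would force $\hat A(I-D)^{-1}r=0$, which is a null event. So the invariance persists at $\varsigma=0$, and it identifies the conditional law of the block. Conditioning further on $\hat Ah$ completes the induction.

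By (8), $\ln W_k$ is $\sqrt2k/\varepsilon$-Lipschitz as a function of the standardized matrix $\sqrt m\hat A_k$. For a probability measure $\nu$ with density $e^\Psi$ with respect to a standard Gaussian measure $\nu_0$, the inequalities of Talagrand (1996) and Gross (1975) bound the quadratic Wasserstein distance by

$$\mathcal W_2(\nu,\nu_0)^2\le2\,\mathrm{KL}(\nu\,\|\,\nu_0)\le\mathbb E_\nu\|\nabla\Psi\|^2.$$

This gives the coupling. ∎

**Lemma 3.** *Condition on $\mathcal F_k$ and on the samples of step $k$, and suppose that the step does not fail. On an enlarged probability space there is a standard Gaussian $g\in\mathbb R^n$ such that*

$$h\approx\sqrt\delta\,g,\qquad v\approx\alpha r+\sqrt\delta\,Dg,\qquad|u|^2\approx\delta.$$

*Moreover, $\Pi u\approx0$ for any fixed orthogonal projector $\Pi$ of rank at most $2k$.*

*Proof.* Put $q=|D|^2$, so that $q\le(1-\varepsilon)\kappa_D\le1-\varepsilon$. We have $\delta\le1$ and $|\alpha r|^2=(1-q)\delta$.

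Let $G$ be the matrix of Lemma 2. Outside an event of probability $e^{-m}$, we have $\|G\|=O(1)$. By (7) and Lemma 2, the solution $(h',u')$ of (6) with $G$ in place of $\hat A$ satisfies $h'\approx h$ and $u'\approx u$. So it suffices to prove the lemma for $G$. By left rotation invariance, the direction of $u'$ is uniform in $\mathcal U^\perp$. Together with (7), this proves the last claim.

We now construct an approximate solution. Let $T=\lceil\ell\rceil$, $\theta_i=(1-q)q^i\delta$ and $v^0=\alpha r$. For $i=0,\dots,T$, proceed as follows.

- Let $f_i\in\mathcal V^\perp$ be the unit vector along the component of $v^i$ orthogonal to $f_0,\dots,f_{i-1}$. If that component vanishes, take any unit vector orthogonal to them.
- Write the component of $Gf_i$ orthogonal to $e_0,\dots,e_{i-1}$ as $-\chi_ie_i$, with $\chi_i>0$ and $\|e_i\|=1$.
- Let $\xi_i/\sqrt m$ be the component of $G^Te_i$ orthogonal to $f_0,\dots,f_i$, plus an independent $N(0,I/m)$ vector in their span.
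- Put $h^i=\sqrt{\theta_i}\,\xi_i$, $\ u^i=\sqrt{m\theta_i}\,e_i$ and $v^{i+1}=Dh^i$.

At each stage, the block of $G$ orthogonal to the directions already queried is an independent Gaussian matrix. Hence $\xi_i$ is standard Gaussian on $\mathcal V^\perp$ and independent of everything constructed before it.

In the estimates that follow, $O(\cdot)$ bounds the Euclidean norm in every fixed $L^j$. We have $\chi_i=1+O(m^{-1/2})$. For $i\ge1$, we have $\|D\xi_{i-1}\|=\sqrt{mq}+O(1)$, and $\xi_{i-1}$ is independent of $f_0,\dots,f_{i-1}$. Thus

$$v^i=\sqrt{m\theta_i}\,f_i+O(\sqrt i), \tag{9}$$

and this is exact for $i=0$.

Since $e_i\perp Gf_j$ for $j<i$, we have $G^Te_i=\xi_i/\sqrt m-f_i+O(\sqrt{(i+1)/m})$. With (9), this gives

$$G^Tu^i=h^i-v^i+O(\sqrt{i+1}). \tag{10}$$

Next, $Gf_i=-\chi_ie_i+m^{-1/2}\sum_{j<i}(\xi_j^Tf_i)e_j$. For $j<i$ we have

$$\xi_j^TD\xi_{i-1}=m\kappa_D\mathbf 1_{\{j=i-1\}}+O(\sqrt m).$$

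Using (9) again, and writing $u^{-1}=0$, we obtain

$$Gv^i=-u^i+\kappa_Du^{i-1}+O(i+1). \tag{11}$$

Sum (10) and (11) over $i\le T$. Since $q^T\le1/m$, the boundary terms $u^T$ and $v^{T+1}$ are $O(1)$. So $\sum_ih^i$ and $\sum_iu^i$ solve the system for $G$ with residual $O(T^2)$. By (7),

$$h'\approx\sum_ih^i,\qquad u'\approx\sum_iu^i.$$

The first sum is isotropic Gaussian on $\mathcal V^\perp$ with variance $\delta(1-q^{T+1})$. The second has $|\sum_iu^i|^2=\delta(1-q^{T+1})$. Standardize the first sum and add an independent standard Gaussian vector in $\mathcal V$, which has dimension at most $2k$. This gives $g$. ∎

### A.3 Proofs for convergence of the method

For a state $(x,z,t)$, define

$$M=\mathbb E\,\eta(z+\sqrt t\,g),\qquad J=\mathbb E\,\nabla\eta(z+\sqrt t\,g),\qquad\mathcal E=\mathbb E|\eta(z+\sqrt t\,g)-x|^2,$$

where $J$ is used only when $t>0$. The *defect* of the state is

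$$\omega=\max\big\{|\mathcal E-t|,\ |\langle J,I\rangle-\kappa|,\ |(I-P)(M-x)|\big\}.$$

By (5), the initial defect is at most $m^{-1/4}$. A superscript $+$ refers to the next state.

**Proposition 1.** *There is a number $\iota=\ell^{O(1)}m^{-1/4}$, the same for all steps, with the following property. Suppose $t\ge\varepsilon^2$ and $\omega\le m^{-1/5}$. Outside an event of conditional probability $O(m^{-1/2})$, the step does not fail, and:*

*(a) $t^+\le6t/7$;*

*(b) $\kappa_D\approx\langle J,I\rangle$ and $|v|^2\approx|u|^2\approx\delta$;*

*(c) $\mathcal E^+\le t^++\omega+\iota$;*

*(d) $\omega^+\le\omega+\iota$, provided $t^+\ge\varepsilon^2$.*

*Proof.* **Step 1: the energy split.** Put

$$a=|M-x|^2,\qquad\gamma=1-|J|^2,\qquad H=\mathbb E|\eta(z+\sqrt t\,g)-M-\sqrt t\,Jg|^2.$$

Since $0\preceq\nabla\eta\preceq I$,

$$|J|^2\le\mathbb E|\nabla\eta(z+\sqrt t\,g)|^2\le\langle J,I\rangle\le1-\varepsilon+\omega<1. \tag{12}$$

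So $\gamma\ge(1-o(1))\varepsilon$, and Lemma 1(d) gives $H\le t\gamma/2$. By orthogonality, $\mathcal E=a+t(1-\gamma)+H$. Since $\omega=o(\varepsilon^3)$, we conclude that

$$a\ge\frac{t\gamma}2-\omega=(1-o(1))\frac{t\gamma}2,\qquad H\le(1+o(1))a. \tag{13}$$

**Step 2: the samples.** Let $\bar x$ be the average of the four values of $\eta$ in the definition of $r$. It has mean $M$. Pairing $g_i$ with $-g_i$ removes the odd Hermite terms, so $\mathbb E|\bar x-M|^2\le H/2$. Lemma 1(a) and (13) give

$$|r|^2\le|\bar x-x|^2\le\big(\tfrac32+o(1)\big)a,\qquad\langle M-x,r\rangle\approx|P(M-x)|^2=(1-o(1))a. \tag{14}$$

By Cauchy–Schwarz, $|r|^2\ge(1-o(1))a$. Hence $\alpha\le1/|r|=O(\varepsilon^{-3/2})$ whenever $\alpha$ is defined.

Let $J_i=\nabla\eta(z+\sqrt t\,g_i)$. For a fixed symmetric $Z$ with $\|Z\|\le1$, apply Lemma 1(c) to $g\mapsto Z\eta(z+\sqrt t\,g)/\sqrt t$. This gives $\langle Z,J_i\rangle\approx\langle Z,J\rangle$. We use it with $Z=I$, with $Z=J$, and, for $i=2$ and conditionally on $g_1$, with $Z=J_1$. In particular, $\langle J_1,J_2\rangle\approx|J|^2$.

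The matrix $D$ differs from $(J_1+J_2)/2$ by a matrix of rank at most $4k$ and norm at most $1$. Also, $|D|\le|(J_1+J_2)/2|$, and $|J_i|^2\le\langle J_i,I\rangle\le1$ by (12). Therefore

$$\kappa_D\approx\langle J,I\rangle,\qquad\langle J,D\rangle\approx|J|^2,\qquad1-|D|^2\ge(1-o(1))\frac\gamma2. \tag{15}$$

Conditionally on $g_1,g_2$, Lemma 1(a) and Gaussian integration by parts give

$$\hat a\approx\langle M-x,r\rangle,\qquad\hat\gamma\approx1-\langle J,D\rangle. \tag{16}$$

By (12)–(16), the step does not fail.

If the second term in the definition of $\alpha$ attains the minimum, then $t^+=0$. Otherwise,

$$\delta=\frac{\hat a^2(1-|D|^2)}{\hat\gamma^2|r|^2}\ge(1-o(1))\frac a{3\gamma}\ge(1-o(1))\frac t6\ge\frac t7 .$$

This proves (a).

Put

$$\beta=\alpha\langle M-x,r\rangle-\delta\big(1-\langle J,D\rangle\big).$$

By (16), $\beta\approx\alpha\hat a-\delta\hat\gamma$. By the choice of $\alpha$, the last quantity is nonnegative, and it is zero if $t^+>0$.

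**Step 3: the new state.** Condition on the samples, and take $g$ from Lemma 3. Put

$$h^\circ=\sqrt\delta\,g,\qquad v^\circ=\alpha r+\sqrt\delta\,Dg.$$

Lemmas 1(a) and 3 give

$$|v|^2\approx|\alpha r|^2+\delta|D|^2=\delta,\qquad\langle v,h\rangle\approx\delta\kappa_D,\qquad|h|^2\approx\delta n/m. \tag{17}$$

This completes (b).

In the norm $|\cdot|$, both $M^+$ and $\sqrt{\mathcal E^+}$ are $1$-Lipschitz in each of $h$ and $v$. Let $g'$ be an independent standard Gaussian vector. If $t^+\ge\varepsilon^2$, then

$$\langle J^+,I\rangle=\mathbb E_{g'}\langle g',\eta(z+h+\sqrt{t^+}g')\rangle/\sqrt{t^+}$$

is $O(1/\varepsilon)$-Lipschitz in $h$. So we may replace $(h,v)$ by $(h^\circ,v^\circ)$ in the estimates below.

Put $X=\eta(z+\sqrt\delta\,g+\sqrt{t^+}g')$. Since $\delta+t^+=t$, it has the law of $\eta(z+\sqrt t\,g)$. Integration by parts gives

$$\mathbb E\langle X-x,v^\circ\rangle=\alpha\langle M-x,r\rangle+\delta\langle J,D\rangle=\beta+\delta,\qquad\mathbb E\langle X-x,h^\circ\rangle=\delta\langle J,I\rangle.$$

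After the replacement, each left side below is a conditional expectation, given $g$, of a quantity controlled by Lemma 1(a), (b) or (c). Conditional expectation does not increase variance. So each left side is close to its mean:

$$\mathcal E^+\approx\mathcal E-\delta-2\beta, \tag{18}$$

$$\langle M^+-x^+,v\rangle\approx\beta,\qquad\langle M^+-x^+,h\rangle\approx\delta\big(\langle J,I\rangle-\kappa_D\big), \tag{19}$$

$$(I-P)(M^+-M)\approx0,\qquad\langle J^+,I\rangle\approx\langle J,I\rangle. \tag{20}$$

The last relation is asserted only when $t^+\ge\varepsilon^2$. Part (c) follows from (18) and Step 2.

Now let $t^+\ge\varepsilon^2$, so that $\beta\approx0$. Relations (18) and (20) bound the first two entries of $\omega^+$.

For the third entry, let $\Pi$ project onto $\operatorname{span}(v,h)$. Then $I-P^+=(I-P)+\Pi$ and $(I-P)v=0$. Hence

$$(I-P^+)(M^+-x^+)=(I-P)(M-x)+(I-P)(M^+-M)+\Pi(M^+-x^+).$$

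By (17), the Gram matrix of $(v,h)$ is close to $\delta\begin{bmatrix}1&\kappa_D\\ \kappa_D&n/m\end{bmatrix}$. Since $\kappa_D\le n/m$, we have $n/m-\kappa_D^2\ge(n/m)\varepsilon/2$. Also $\delta\ge\varepsilon^2/7$. So the inverse Gram matrix has norm $O(\varepsilon^{-3})$.

By (15) and (19), it follows that $\Pi(M^+-x^+)\approx0$. Together with (20), this proves (d).

The defect $\omega$ was used only for the crude bounds in Steps 1 and 2. It enters none of the errors denoted by $\approx$, so $\iota$ does not depend on the step. ∎

**Proof of Theorem 2.** Apply Proposition 1 repeatedly. Its hypotheses are $\mathcal F_k$-measurable. The defect at step $k$ is at most $m^{-1/4}+k\iota\le m^{-1/5}$. All exceptional events together have probability $O(m^{-1/2}\ln m)$. Since $13\ln(7/6)>2$, the algorithm stops within $\lceil13\ln(1/\varepsilon)\rceil$ steps. We also discard the events that $\|A\|$ exceeds a suitable constant or that $\big|\|a_0\|-1\big|>\varepsilon$. Both have probability $O(m^{-1/2})$.

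At termination, $t<\varepsilon^2$ and $\mathcal E\le2\varepsilon^2$. Hence

$$|\eta(z)-x|\le\sqrt{\mathcal E}+\sqrt{tn/m}=O(\varepsilon). \tag{21}$$

The vectors $v_k$ are mutually orthogonal, and so are the vectors $u_k$. By Proposition 1(b), both $|x|^2$ and $|w|^2$ equal $1-t+o(1)$.

We turn to the linear equations in (4). By (6), $A^Tu_j\in h_j-v_j+\mathcal V_j\subseteq\mathcal V_{j+1}$. So $Av_k\perp\mathcal U_k$, which means $Av_k=\hat A_kv_k$. Therefore

$$(1-\kappa)w+Ax=\sum_k(\kappa_{D_k}-\kappa)u_k. \tag{22}$$

Each coefficient is $O(m^{-1/5})$, so this vector is $O(\varepsilon)$ in the norm $|\cdot|$.

Next,

$$z-x-A^Tw=-\sum_kZ_k^Tu_k,\qquad Z_k=Q_kA(I-P_k). \tag{23}$$

For $j<k$ we have $Q_kAv_j=Q_k\hat A_jv_j$ and $Q_kAh_j=Q_k\hat A_jh_j$. So $Z_k$ is $\mathcal F_k$-measurable. It has rank at most $2k$ and norm at most $\|A\|$. Apply the last claim of Lemma 3 to the projector onto its range. This shows that (23) is also $O(\varepsilon)$, outside further events of total probability $O(m^{-1/2}\ln m)$.

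Put $x'=\operatorname{Prox}_{\sigma p}(\tau z)=\tau\eta(z)/(1-\varepsilon)$ and $y'=\tau w/\sigma$. Then $(\tau z-x')/\sigma\in\partial p(x')$ and $\lambda y'=\tau(1-\kappa-\varepsilon)w$. By (21)–(23),

$$\big|(\tau z-x')/\sigma-A^Ty'\big|=O(\varepsilon\tau/\sigma),\qquad|Ax'+\lambda y'|=O(\varepsilon\tau).$$

For $\varepsilon\le1/C$, we have $|y'|\ge\tau/(2\sigma)$ and $|x'|\ge\tau/2$. Finally, $x'=(-\|b\|,\hat x)$ and $y'=O\hat y$. Drop the added coordinate, and use (3) with $\big|\|a_0\|-1\big|\le\varepsilon$. This shows that $(\hat x,\hat y)$ is a $C\varepsilon$-solution of the original problem. ∎

### A.4 Proof of Theorem 1

Let $x^\star$ be the unique minimizer of $p$, and put $\vartheta=1/\sigma\in[0,1/\lambda]$. As $\sigma\to\infty$, the point $\operatorname{Prox}_{\sigma p}(z)$ converges to the projection of $z$ onto $\arg\min p$, which is $x^\star$. We use this constant map at $\vartheta=0$. Put

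$$\Lambda=\mathbb E\langle g,\eta(g)\rangle=\mathbb E\langle\nabla\eta(g),I\rangle\in[0,n/m],$$

$$F_1=1-\mathbb E|\eta(g)|^2+(\Lambda-1+\varepsilon)_+,\qquad F_2=1-\varepsilon-\lambda\vartheta-\Lambda.$$

The proximal mappings are nonexpansive and fix $x^\star$. By dominated convergence, $F_1$ and $F_2$ are continuous in $(\vartheta,\tau)$. We have $F_2>0$ at $\vartheta=0$, where $\Lambda=0$, and $F_2<0$ at $\vartheta=1/\lambda$.

The added coordinate gives $\mathbb E|\eta(g)|^2\ge(1-\varepsilon)^2\|b\|^2/(m\tau^2)$. So $F_1<0$ for small $\tau$, uniformly in $\vartheta$.

For large $\tau$, put $Y=\operatorname{Prox}_{\sigma p}(\tau g)-x^\star$. Firm nonexpansiveness gives $\|Y\|^2\le Y^T(\tau g-x^\star)$, and in particular $\|Y\|\le\|\tau g-x^\star\|$. Hence $\mathbb E|\eta(g)|^2\le\Lambda+o(1)$ as $\tau\to\infty$, uniformly in $\vartheta$. It follows that $F_1\ge\varepsilon-o(1)>0$ for large $\tau$.

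By the Poincaré–Miranda theorem, $F_1$ and $F_2$ have a common zero in the resulting rectangle. At that zero, $\vartheta>0$ and $\Lambda=\kappa<1-\varepsilon$. So the positive part in $F_1$ vanishes, and $\mathbb E|\eta(g)|^2=1$. Both conditions in (5) hold with zero error. ∎
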